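# The Capability Ceiling of Markov States: Tight Pass@k Bounds for Policies That Discard Their History

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan and Xie (2026) propose conditioning a language model on a Markov state instead of its action history, and report large gains in pass@$k$. Discarding the history costs nothing in optimal expected return. We determine its worst-case cost in pass@$k$.

We study known deterministic environments in which every prompt can reach each of $K$ answers. The correct answer is uniformly random and unknown to the policy, and the $k$ rollouts are i.i.d. An action-sequence policy attains pass@$k=1-(1-1/K)^k$. For a Markov policy with $M$ memory states, where $M\le K\le k$, we prove that the minimax pass@$k$ is
$$\Theta\big(\gamma\ln(e/\gamma)\big),\qquad \gamma=\min\{1,\ M\log_2(2k/M)/K\}.$$
In the worst case, a plain Markov policy ($M=1$) therefore finds only $\Theta(\log^2K)$ distinct answers in $K$ rollouts. It needs $2^{\Theta(K)}$ rollouts to do what an action-sequence policy does in $K$. A gap exponential in the horizon remains possible when the whole state space has size polynomial in the horizon.

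## 1 Introduction

The debate over whether reinforcement learning (RL) gives language models new capabilities is conducted largely in terms of pass@$k$, the probability that one of $k$ independent samples is correct (Yue et al., 2025). This metric also governs training with sparse rewards, since a group of $k$ rollouts carries no reward signal unless one of them succeeds. Foster et al. (2025) prove that poor coverage by the base model is a computational barrier to exploration.

Yuan and Xie (2026) attribute this ceiling to the use of the action history as the state. Their policies see only the current state of the task, such as a puzzle board. These policies achieve much higher pass@$k$ on several logic puzzles. They also satisfy a guarantee that depends on coverage of states rather than of histories. The authors regard the discarded history as redundant, and suggest that compact Markov states avoid the coverage barrier.

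It is natural to hope for a general comparison theorem: with an exact transition model, the best Markov policy should never be much worse in pass@$k$ than the best action-sequence policy. The obstacle is that a Markov policy also forgets its prompt. When rollouts from different prompts meet in one state, they must continue in the same way, although each prompt may need that state to supply a different answer.

In this paper, we show that no such theorem holds, and we determine the worst-case loss up to absolute constants. The model has one uniformly random hidden answer among $K$, all reachable from every prompt, and i.i.d. rollouts. Our contributions are as follows:

- **A Ceiling Caused by Markov States:** In a game with two actions per state, every Markov policy needs $2^{\Omega(K)}$ rollouts to reach a constant pass@$k$. An action-sequence policy needs $K$.
- **The Minimax Rate:** We prove matching bounds for every memory size $M\le K$ and budget $k\ge K$. A polynomial budget achieves constant pass@$k$ in every environment if and only if $M=\Omega(K/\log K)$.
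- **Persistence of the Gap:** An exponential gap occurs with at most $H^7$ states in total, where $H$ is the horizon. In a separate construction with many independent problems, it survives any post-training procedure that visits only a small fraction of them.

These worst-case results do not contradict the experiments or the expected-return guarantee of Yuan and Xie. They show that the Markov property, compactness and good state coverage do not in themselves protect pass@$k$.

## 2 Preliminaries

### 2.1 Environments, Policies, and Memory

An *environment* has a finite layered state space $\mathcal S_1\cup\dots\cup\mathcal S_{H+1}$ and a distribution $\rho$ on the *prompts* $\mathcal S_1$. Each $s\in\mathcal S_h$ with $h\le H$ has a finite nonempty set of actions, with deterministic transitions $\mathcal P(s,a)\in\mathcal S_{h+1}$. The last layer $\mathcal Y=\mathcal S_{H+1}$ consists of $K\ge2$ *answers*. Policies may depend on the environment arbitrarily and have no computational limit.

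An *action-sequence policy* samples $a_h\sim\pi(\cdot\mid s_1,a_{1:h-1})$. A *policy with $M$ memory states* draws $m_1\in[M]$ from a distribution that may depend on $s_1$, and then samples
$$(a_h,m_{h+1})\sim\pi(\cdot\mid s_h,m_h).$$
We write $\Pi_M$ for this class. The class $\Pi_1$ consists of the *Markov policies*, as in Algorithm 2 of Yuan and Xie with an exact transition model.

### 2.2 Pass@$k$ under an Unknown Verifier

**Assumption 1 (Solvability).** Every answer is reachable from every prompt.

**Assumption 2 (Hidden answer).** The correct answer $y^\star$ is uniform on $\mathcal Y$ and independent of the prompt and the policy. A rollout earns reward $1$ if it ends in $y^\star$, and $0$ otherwise.

Both assumptions are in force throughout. For each $y^\star$ the task is an ordinary MDP, and the history within a rollout carries no information about $y^\star$. Let $p^\pi_x(y)$ be the probability that a rollout from $x$ ends in $y$. For $k$ i.i.d. rollouts,
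$$\mathrm{pass@}k(\pi)=\frac1K\,\mathbb E_{x\sim\rho}\sum_{y\in\mathcal Y}\Big[1-\big(1-p_x^\pi(y)\big)^k\Big].$$
Thus $K\cdot\mathrm{pass@}k$ is the expected number of distinct answers produced. Every policy has pass@$1=1/K$.

An action-sequence policy can realize any distribution over action sequences, separately for each prompt. It can therefore make every $p^\pi_x$ uniform and attain $1-(1-1/K)^k$, which is optimal by concavity. We compare this value with
$$\Phi(K,M,k)=\inf_{\text{environments with }K\text{ answers}}\ \ \sup_{\pi\in\Pi_M}\ \mathrm{pass@}k(\pi).$$

## 3 The Cost of Discarding History

### 3.1 Limits of the Classical Sufficiency Argument

For any policy and any fixed initial distribution, some Markov policy has the same state-action occupancies $d_h^\pi$ (Puterman, 1994, Theorem 5.5.1). This preserves the success probability averaged over prompts. Pass@$k$ applies a concave function before that average, so it also depends on how success is divided among prompts.

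The classical argument can be applied to each prompt separately, so there is no gap if the state retains the prompt. The question is what a single policy shared by all prompts can do.

### 3.2 A Didactic Example

Fix positive integers $n_1,\dots,n_H$ with sum $K-1$. In the *elimination game*, a uniformly random ordering of $\mathcal Y$ is cut into a first element $y_0$ and consecutive groups $G_1,\dots,G_H$, with $|G_h|=n_h$. In round $h$ the state is
$$s_h=\big(G_h\cup\{y_{h-1}\};\ G_{h+1},\dots,G_H\big),$$
where each component is an unordered set. The first component is the *pool*. The action keeps one member $y_h$ of the pool, and the final answer is $y_H$. The state records which candidates remain available and when, but not which one was kept last.

In the *pairwise game*, every $n_h=1$. An action-sequence policy can keep the newcomer in round $h$ with probability $1/(h+1)$. This is reservoir sampling (Vitter, 1985), and its output is uniform. A Markov policy cannot tell which candidate is the newcomer.

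**Proposition 1 (Pairwise elimination).**

(a) *In the pairwise game, every Markov policy has a prompt $x$ and an answer $y$ with $p_x^\pi(y)\le2^{-(K-1)}$. Conversely, every environment has a Markov policy with $p^\pi_x(y)\ge2^{-(K-1)}$ for all $x,y$.*

(b) *In the pairwise game, every Markov policy satisfies, for all $k\ge1$ and with $L=\ln(kK)$,*
$$\mathrm{pass@}k(\pi)\le\frac{2+12L\big(1+\ln^+(K/(12L))\big)}{K},$$
*where $\ln^+=\max\{\ln,0\}$.*

**State coverage does not detect the ceiling.** In any elimination game, let $\mu$ choose uniformly from the pool. Let $\pi^\star_y$ keep $y$ whenever it is present, and otherwise follow $\mu$. This policy is optimal when $y^\star=y$.

Permutations of $\mathcal Y$ act transitively on the state-action pairs of each layer. Both $d_h^\mu$ and $\frac1K\sum_yd_h^{\pi_y^\star}$ are invariant under this action, so they are equal. Hence, for every $y$ and $h$,
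$$\mathbb E_\mu\Big[\big(d_h^{\pi^\star_y}(s_h,a_h)/d_h^\mu(s_h,a_h)\big)^2\Big]\le K .$$
This is the coverage coefficient in Proposition 2 of Yuan and Xie, evaluated at $\mu$. Moreover, $\mu$ has exactly the same occupancies as the uniform mixture of the $\pi^\star_y$, which has optimal pass@$k$.

## 4 Theoretical Analysis

We first bound every policy with $M$ memory states, however it updates its memory.

**Proposition 2 (Ceiling for Markov policies with memory).** *Let $1\le M\le k$ and $\ell=\lceil\log_2(2k/M)\rceil$. There is an elimination game with $K$ answers in which every $\pi\in\Pi_M$ satisfies*
$$\mathrm{pass@}k(\pi)\le\frac{\ell M}{K}\Big(1+5\log_2\Big(1+\frac K{\ell M}\Big)\Big).$$

We next show that no environment is worse by more than a constant factor.

**Proposition 3 (Guarantee for Markov policies with memory).** *There is an absolute constant $c>0$ with the following property. Let $1\le M\le K\le k$ and $\gamma=\min\{1,M\log_2(2k/M)/K\}$. Every environment with $K$ answers has a policy $\pi\in\Pi_M$ with*
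$$\mathrm{pass@}k(\pi)\ge c\,\gamma\ln(e/\gamma).$$
*If $k\ge M2^{\lceil K/M\rceil-1}$, it has one with $\mathrm{pass@}k(\pi)\ge1-1/e$. In both cases the memory is a uniform random seed that is never updated.*

**Corollary 1 (Minimax pass@$k$).** *For $1\le M\le K\le k$, we have $\Phi(K,M,k)=\Theta(\gamma\ln(e/\gamma))$, with absolute constants.*

A constant pass@$k$ in every environment requires $\gamma=\Omega(1)$, that is, $\log_2(2k/M)=\Omega(K/M)$. Together with the second part of Proposition 3, this shows that a polynomial budget suffices exactly when $M=\Omega(K/\log K)$. This is $\log_2K-\log_2\log_2K-O(1)$ bits, almost enough to name the intended answer.

The elimination games have at most $K(H+1)$ states reachable from each prompt, but they can have exponentially many prompts. The next result shows that a small total state space does not prevent the gap.

**Proposition 4 (Ceiling with a compact state space).** *For infinitely many $K$ there is an environment with $K$ answers, horizon $H=\lfloor K^{1/3}\rfloor+1$, at most $H^7$ states and at most $H^3$ actions per state, such that*
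$$\mathrm{pass@}k(\pi)=o(1)$$
*uniformly over $k\le2^{H/2}$, $M\le K^{1/25}$ and $\pi\in\Pi_M$. An action-sequence policy has pass@$H^3\ge1-1/e$.*

Assumption 2 describes a policy that has not seen the reward. It also describes a trained policy on problems whose answers are independent of its training data.

**Proposition 5 (Ceiling after post-training).** *Suppose every $\pi\in\Pi_M$ has pass@$k\le B$ in some environment. Take $I$ labeled copies of it, with independent hidden answers, and draw the copy uniformly at test time. Any algorithm that observes the rewards of at most $N$ adaptively chosen episodes and outputs a policy with $M$ memory states has expected pass@$k$ at most $B+N/I$.*

For copies of the pairwise game and large $K$, a Markov learner thus needs $\Omega(I)$ episodes to reach pass@$K\ge1/2$, where $I$ is arbitrary. Reservoir sampling needs none. The proofs are deferred to Appendix B.

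## 5 Conclusion

A state can be sufficient for optimal control and still force repeated samples onto very few answers. In the hidden-answer model, we determined the worst-case size of this effect and the memory needed to remove it. Keeping the prompt removes it, as does a persistent random seed of about $\log_2K$ bits. Our policies use exact reachability sets, so we make no claim about efficient computation in succinctly described tasks. We also leave open how large the effect is on natural benchmarks.

# Appendix

## A Related Work

**Markov Policies and Repeated Sampling.** The closest work is that of Poiani et al. (2026), who prove a constant-factor gap between Markovian and history-dependent policies for max@$k$. Their gap measures the value of adapting to observed outcomes, and their Markovian policies may depend on the rollout index. We compare policies under i.i.d. sampling, as in the usual evaluation of pass@$k$, with no feedback on either side. In our model a rollout index would count as memory. Mahajan et al. (2026) train populations of policies for pass@$k$, which resemble the seeded policies of Proposition 3. GX-Chen et al. (2026) also use reward uncertainty to motivate diverse sampling.

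**Other Limits of Markov Policies.** History is known to help for single-trajectory entropy (Mutti et al., 2022), for inferring an unknown environment (Ghosh et al., 2021), and under constraints on subprocesses (Gan and Mandal, 2026). It also improves the expressivity of parameterized samplers (da Silva et al., 2026). Our gap needs no restriction on the parameterization and disappears for a single prompt. We know of no earlier exponential separation or minimax rate for this problem.

**Borrowed Techniques.** The answer distribution of a state can be viewed as a summary that must serve all its ancestors, much like a composable core-set (Indyk et al., 2014). Random priorities on reachable sets go back to Cohen (1997), and following the larger child is the heavy-path idea of Sleator and Tarjan (1983). The weight ratios in Lemma 2 have the form of Bradley and Terry (1952). Proposition 4 uses the graphs of Alon et al. (2012). It forces unique paths through step vectors in convex position, as in Behrend (1946) and Hesse (2003).

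## B Theoretical Analysis of the Markov Ceiling

### B.1 Supporting Lemmas

We use three lemmas, proved in Appendix B.5. For $\pi\in\Pi_M$, let $\bar\pi(a\mid s)$ be the maximum, over memory values, of the probability of playing $a$ in $s$. It bounds the probability of that action given any past.

**Lemma 1 (Forced paths).** *Let $(s^{(1)},a^{(1)}),\dots,(s^{(\ell)},a^{(\ell)})$ be random state-action pairs with any joint law. Suppose that, given $s^{(j)}$, the action $a^{(j)}$ is uniform on a set of at least $d$ actions. For each fixed $\pi\in\Pi_M$,*
$$\Pr\Big[\prod_{j=1}^\ell\bar\pi(a^{(j)}\mid s^{(j)})>2^{-\ell}\Big]\le\frac{2M}d .$$

To construct policies, we first make the transition graph binary. Replace each state that has three or more actions by a binary tree of auxiliary nodes private to that state. Duplicate the edge of each state that has one action. Every nonterminal node now has two children, which may coincide. Any choice of transition probabilities at these nodes induces a Markov policy in the original environment. Write $p_v(y)$ for the probability that the resulting walk from $v$ ends in $y$.

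Fix a target set $T\subseteq\mathcal Y$ and weights $u_y>0$ for $y\in T$. Let $R(v)$ be the set of targets reachable from $v$, where a node counts as reachable from itself. Put $u(A)=\sum_{y\in A}u_y$ and $U(v)=u(R(v))$. If $v$ has children $v_1,v_2$, put $A_1=R(v_1)\setminus R(v_2)$ and $A_2=R(v_2)\setminus R(v_1)$.

We may declare some nodes with $U(v)>0$ to be *guided*, each with a preferred child $v_1$. The walk follows two rules.

- At an unguided node, it moves to $v_i$ with probability $u(A_i)/(u(A_1)+u(A_2))$. If both sets are empty, it flips a fair coin.
- At a guided node, it moves to $v_1$ with probability $U(v_1)/U(v)$. It *defects* to $v_2$ with the remaining probability $u(A_2)/U(v)$.

**Lemma 2 (Weighted routing).** *For $y\in R(v)$, let $n_v(y)$ be the largest number of defections on a path from $v$ to $y$. Then*
$$p_v(y)\ge g_v(y)\Big(\frac{u_y}{U(v)}\Big)^{n_v(y)},\qquad g_v(y):=\prod_{y'\in R(v)\setminus\{y\}}\frac{u_y}{u_y+u_{y'}} .$$
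*In particular, unit weights and no guided nodes give $p_x(y)\ge2^{1-|T|}$ for every prompt $x$ and every $y\in T$.*

With unit weights, Lemma 2 gives $t$ answers of probability $2^{-O(t)}$ each. The next lemma obtains $\Omega(t)$ such answers at each of $J$ scales simultaneously. It supplies the logarithmic factor in Proposition 3.

**Lemma 3 (Multiscale routing).** *There is an absolute constant $C_0\ge1$ with the following property. Let $t\ge128$ and $1\le J\le t$ be integers, and let $T\subseteq\mathcal Y$ have size $t2^J$. There are a Markov policy and a set of prompts of $\rho$-measure at least $1/2$ such that, for each prompt $x$ in the set, at least $tJ/4$ targets satisfy $p_x(y)\ge2^{-C_0t}$.*

### B.2 Proof of Proposition 1

**(a)** To output $y_0$, the policy must keep it in all $K-1$ rounds. Let $q_h$ be the probability of keeping it in the state $(G_h\cup\{y_0\};G_{h+1},\dots,G_H)$. Under the random ordering, given this state, $y_0$ is uniform in the pool. Hence $\mathbb Eq_h=1/2$.

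For some ordering, the average of the $q_h$ is therefore at most $1/2$. The AM–GM inequality gives $\prod_hq_h\le2^{-(K-1)}$. The converse is Lemma 2 with $T=\mathcal Y$.

**(b)** Fix $1\le n\le K-1$, and let $y$ be the answer followed by exactly $n$ entries in the random ordering. Put $j=\min\{n,\lfloor K/2\rfloor\}\ge n/2$. Let $c_1,\dots,c_j$ be the last $j$ entries, listed from the end, and put $Z_i=\mathcal Y\setminus\{c_1,\dots,c_{i-1}\}$.

For $i\le j$ and distinct $b,b'\in Z_i$, let $w_i(b,b')$ be the probability of keeping $b$ in the state $(\{b,b'\};c_{i-1},\dots,c_1)$. Then $w_i(b,b')+w_i(b',b)=1$. Define
$$\alpha_i(b)=\frac1{|Z_i|-1}\sum_{b'\in Z_i\setminus\{b\}}w_i(b',b),\qquad Q=\prod_{i=1}^jw_i(y,c_i)\ \ge\ p_x^\pi(y).$$

Given $y,c_1,\dots,c_{i-1}$, the entry $c_i$ is uniform on $Z_i\setminus\{y\}$. So $w_i(y,c_i)$ has conditional mean $1-\alpha_i(y)\le e^{-\alpha_i(y)}$. Successive conditioning gives $\mathbb E[Qe^{\sum_i\alpha_i(y)}]\le1$, and therefore
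$$\mathbb E\Big[kQ\cdot\mathbb 1\Big\{\sum_i\alpha_i(y)>L\Big\}\Big]\le ke^{-L}=\frac1K .$$

Now condition on $c_1,\dots,c_j$, and let $W=\{b\in Z_{j+1}:\sum_i\alpha_i(b)\le L\}$. For each $i$, every unordered pair in $W$ contributes at least $1/K$ to $\sum_{b\in W}\alpha_i(b)$. Thus
$$L|W|\ge \frac{j|W|(|W|-1)}{2K}.$$
Since $LK/j\ge2\ln2>1$, this gives $|W|\le1+2LK/j\le3LK/j$. The answer $y$ is uniform on $Z_{j+1}$, which has at least $K/2$ elements. Hence $\Pr[y\in W]\le6L/j\le12L/n$.

So $y$ appears among the $k$ rollouts with probability at most $\min\{1,12L/n\}+1/K$. Summing over $n$, and adding $1$ for the last entry of the ordering, gives
$$K\cdot\mathrm{pass@}k(\pi)\le2+\int_0^K\min\{1,12L/r\}\,dr\le2+12L\big(1+\ln^+(K/(12L))\big).\qquad\blacksquare$$

### B.3 Proof of Propositions 2 and 3

**Proof of Proposition 2.** Let $J\ge0$ be the largest integer with $\ell M(2^J-1)\le K-1$. Then $J\le\log_2(1+K/(\ell M))$.

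Divide the game into blocks, numbered backward from the end. For $0\le i<J$, block $i$ has $\ell$ rounds, each with a group of size $M2^i$. Block $J$ comes first. It contains $y_0$ and all remaining answers, which form one group if there are any. By maximality of $J$, block $J$ has at most $\ell M2^J$ answers. So every block $i$ has at most $\ell M2^i$ answers.

Block $0$ contributes at most $\ell M$ distinct outputs. Fix $i\ge1$, and let $y$ be the answer in a fixed position of block $i$. To output $y$, a rollout must keep it in the state
$$s_h^y=(G_h\cup\{y\};G_{h+1},\dots,G_H)$$
for each of the $\ell$ rounds $h$ of block $i-1$. Call $y$ *lucky* if $\prod_h\bar\pi(y\mid s^y_h)>2^{-\ell}$, where the product is over these rounds.

By exchangeability of the ordering, given $s_h^y$, the answer $y$ is uniform in a pool of size greater than $M2^{i-1}$. By Lemma 1, it is lucky with probability at most $2^{2-i}$. Block $i$ therefore has at most $4\ell M$ lucky answers in expectation.

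Fix the ordering, and let $b(y)$ be the probability that $y$ is the candidate carried into block $i-1$. Then $\sum_yb(y)\le1$, and each unlucky $y$ has $p_x^\pi(y)\le b(y)2^{-\ell}$. The expected number of rollouts that end in an unlucky answer of block $i$ is thus at most $k2^{-\ell}\le M/2$.

Summing over blocks gives
$$K\cdot\mathrm{pass@}k(\pi)\le\ell M+J(4\ell M+M/2)\le\ell M(1+5J).\qquad\blacksquare$$

**Proof of Proposition 3.** Put $\lambda=\log_2(2k/M)\ge1$. Partition $\mathcal Y$ into $M$ parts of sizes $\lfloor K/M\rfloor$ or $\lceil K/M\rceil$. Each part has at least $K/(2M)$ elements. The policy draws a uniform seed $m\in[M]$ and then runs a Markov policy $\pi_m$ whose targets lie in part $m$.

Say that an answer $y$ in part $m$ is *served* at $x$ if $p_x^{\pi_m}(y)\ge2^{1-\lambda}=M/k$. Such an answer has overall probability at least $1/k$. It therefore appears among $k$ rollouts with probability at least $1-1/e$.

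By Lemma 2 with unit weights, any $\lfloor\lambda\rfloor$ or fewer answers of a part can be served at all prompts. If $k\ge M2^{\lceil K/M\rceil-1}$, this serves every answer, which proves the second claim. In general it serves at least $\frac12\min\{K/M,\lambda\}$ answers per part, so
$$\mathrm{pass@}k\ge(1-1/e)\gamma/2 .$$
This proves the first claim whenever $\gamma$ is at least an absolute constant.

Let $t=\lfloor(\lambda-1)/C_0\rfloor$. If $t<128$, then $\lambda$ is bounded and $\gamma\ge M/k=2^{1-\lambda}$ is at least an absolute constant. We may therefore assume $t\ge128$ and $\gamma\le1/4$. Then $\gamma=M\lambda/K$ and $\lambda/(4C_0)\le t\le\lambda$. Set
$$J=\min\{t,\ \lfloor\log_2(1/\gamma)\rfloor-1\}\ge1 .$$

Since $t2^J\le\lambda/(2\gamma)=K/(2M)$, each part contains a target set to which Lemma 3 applies. Since $C_0t\le\lambda-1$, the lemma serves at least $tJ/8$ answers per part on average over prompts. Finally,
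$$\log_2(1/\gamma)\le\log_2(K/M)\le\lambda\le4C_0t,$$
so $J=\Omega(\ln(e/\gamma))$. Hence
$$\mathrm{pass@}k\ge(1-1/e)\frac{MtJ}{8K}=\Omega\big(\gamma\ln(e/\gamma)\big).\qquad\blacksquare$$

**Proof of Corollary 1.** The lower bound is Proposition 3. The upper bound is trivial if $\gamma=1$. Otherwise $\gamma\le\ell M/K\le2\gamma$, and it follows from Proposition 2. $\blacksquare$

### B.4 Proof of Propositions 4 and 5

**Proof of Proposition 4.** We use the following theorem of Alon et al. (2012). *For infinitely many $K$, there is a graph on $[K]$ with $\binom K2-o(K^2)$ edges whose edge set is a disjoint union of induced matchings, each of size $K^{1-o(1)}$.*

*Construction.* Let the prompts and the answers be two copies of $[K]$, and let $\rho$ be uniform. Put
$$L=\lfloor K^{1/3}\rfloor,\qquad d=\lfloor K^{1/20}\rfloor,\qquad q=Ld^2,\qquad n=q^2d\le K^{11/12}.$$
Orient each matching arbitrarily, and also take its reversal. Cut each oriented matching into *bundles* of exactly $n$ ordered pairs, discarding the remainder. Call a pair $(x,y)$ *hard* if it lies in a bundle. All but $o(K^2)$ pairs are hard.

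The two members of a hard pair are adjacent in the graph. If $(x,y)$ and $(x',y')$ are distinct pairs in one bundle, then $x$ and $y'$ are not adjacent, because the matching is induced.

Identify the pairs of each bundle with the *lines* $(\xi,i)\in\mathbb Z_q^2\times[d]$, and put $e_i=(i,i^2)$. Each bundle has its own copy of $\mathbb Z_q^2$ in each of the layers $2,\dots,L+1$. The transitions are as follows.

- At prompt $x$, the actions are the answers. If $(x,y)$ is the hard pair with line $(\xi,i)$, action $y$ leads to position $\xi$ in layer $2$ of its bundle. Otherwise it leads to a corridor of $L$ single-action states ending in $y$. There is one corridor per answer.
- In layers $2,\dots,L$ of a bundle, action $j\in[d]$ adds $e_j$ to the position.
- At position $\xi'$ in layer $L+1$, action $j\in[d]$ outputs the answer of the line $(\xi'-(L-1)e_j,\ j)$.

Repeating action $i$ after entering on line $(\xi,i)$ outputs that line's answer, so Assumption 1 holds. The horizon is $H=L+1$, and $K\le H^3$. The number of states is at most $2K+KL+K^2L/d$, which is at most $H^7$ for large $K$.

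*Each hard pair has a unique path.* Let $(x,y)$ be hard, with line $(\xi,i)$. No corridor entered from $x$ ends in $y$. A path from $x$ that enters a bundle on one line and leaves on another ends in a non-neighbor of $x$, and so not in $y$.

A path from $x$ to $y$ must therefore enter and leave on $(\xi,i)$. Its last action is $i$, and its actions $j_2,\dots,j_L$ satisfy $\sum_he_{j_h}\equiv(L-1)e_i\pmod q$. All coordinates on both sides lie in $[0,q)$, so equality holds over the integers. It follows that $\sum_h(j_h-i)^2=0$. The path thus plays $i$ in all $L$ layers of the bundle.

*The bound.* Choose a hard pair uniformly. Its position in layer $h$ is $\xi+(h-2)e_i$. Given the bundle and this position, $i$ is uniform on $[d]$. By Lemma 1, all but a fraction $2M/d$ of the hard pairs have $p_x^\pi(y)\le2^{-L}$. Hence
$$\mathrm{pass@}k(\pi)\le o(1)+2M/d+k2^{-L}=o(1).$$
The action-sequence claim follows from Section 2.2 and $K\le H^3$. $\blacksquare$

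**Proof of Proposition 5.** Condition on the training transcript and the algorithm's randomness. This fixes the output policy and a set of at most $N$ visited copies. The hidden answers of the other copies remain uniform. On each of them the policy is a fixed member of $\Pi_M$, so its expected pass@$k$ is at most $B$. The visited copies contribute at most $N/I$. $\blacksquare$

### B.5 Proofs for Supporting Lemmas

**Proof of Lemma 1.** At every state, $\sum_a\bar\pi(a\mid s)\le M$. So each factor has expectation at most $M/d$, and so does the average of the factors. If the product exceeds $2^{-\ell}$, the average exceeds $1/2$ by AM–GM. Markov's inequality completes the proof. $\blacksquare$

**Proof of Lemma 2.** We use backward induction, the case $v=y$ being trivial. If $v'$ is a child of $v$ and $y\in R(v')$, then
$$g_{v'}(y)\ge g_v(y),\qquad u_y\le U(v')\le U(v),\qquad n_{v'}(y)\le n_v(y).$$
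The claimed bound at $v'$ is therefore at least the claimed bound at $v$. This settles the case in which both children reach $y$.

Suppose only one child $v'$ reaches $y$, and put $A=R(v)\setminus R(v')$. If the move to $v'$ is not a defection, then under either rule its probability is at least
$$\frac{u_y}{u_y+u(A)}\ \ge\ \prod_{y'\in A}\frac{u_y}{u_y+u_{y'}}=\frac{g_v(y)}{g_{v'}(y)} .$$
If it is a defection, its probability is at least $u_y/U(v)$, and $n_{v'}(y)\le n_v(y)-1$. In both cases, multiplying by the bound at $v'$ gives the bound at $v$. $\blacksquare$

**Proof of Lemma 3.** Put $N=|T|=t2^J$ and $\Delta=\lceil\log_2(32t^2)\rceil$. For $0\le i<J$, say that a node has *scale* $i$ if $N2^{-i-1}<|R(v)|\le N2^{-i}$. We assign a class of targets to each scale. We then guide the walk through nodes from which that class is cheap to reach.

*Step 1: Random weights.* Give each target an independent *class* $\kappa(y)\in\{0,\dots,J-1\}$, with $\Pr[\kappa(y)=j]=2^j/(2^J-1)$. Set $u_y=4^{-\kappa(y)}$. Call a node $v$ of scale $i$ *typical* if:

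- (T1) $R(v)$ contains at least $t/4$ targets of class $i$;
- (T2) $X_v:=\sum_{y\in R(v)}\ln(1+4^iu_y)\le28t$;
- (T3) every $y\in R(v)$ has $\kappa(y)>i+1-\Delta$.

Fix a node $v$ of scale $i$. The expected number of class-$j$ targets in $R(v)$ is at most $2t2^{j-i}$. For $j=i$ it is at least $t/2$, so (T1) fails with probability at most $e^{-t/16}$ by the Chernoff bound. By a union bound, (T3) fails with probability at most $8t2^{-\Delta}\le1/(4t)$.

For (T2), we use $(1+r)^{1/4}-1\le\min\{r/4,r^{1/4}\}$ for $r\ge0$. Writing $n=i-j$, independence gives
$$\mathbb Ee^{X_v/4}\le\exp\Big(2t\sum_{n\in\mathbb Z}2^{-n}\big((1+4^n)^{1/4}-1\big)\Big)\le\exp\Big(2t\Big(\sum_{n\le0}\frac{2^n}4+\sum_{n\ge1}2^{-n/2}\Big)\Big)\le e^{6t}.$$
So (T2) fails with probability at most $e^{-t}$.

From a prompt $x$, follow a path that always takes a child with the larger $|R(\cdot)|$, breaking ties in a fixed way. The size starts at $N$ by Assumption 1, falls by at most a factor of two per step, and ends at $1$. The path therefore contains a node of every scale. Select the first such node for each scale, so that $x$ is selected for scale $0$.

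These nodes do not depend on $\kappa$. They are all typical with probability at least $1-te^{-t/16}-te^{-t}-1/4\ge1/2$. By averaging, we can fix $\kappa$ so that this holds for a set $\mathcal X$ of prompts with $\rho(\mathcal X)\ge1/2$.

*Step 2: The policy.* A *$(J-1)$-checkpoint* is a typical node of scale $J-1$. For $i<J-1$, an *$i$-checkpoint* is a typical node of scale $i$ from which an $(i+1)$-checkpoint is reachable. Every $x\in\mathcal X$ is a $0$-checkpoint.

Let the *level* $\mathrm{lev}(v)$ be the least $i$ such that an $i$-checkpoint is reachable from $v$, or $\infty$ if there is none. Levels do not decrease along edges. An $i$-checkpoint has level exactly $i$, because reachable sets only shrink along edges.

Declare $v$ guided if its two children have different levels and
$$\kappa(y)>\mathrm{lev}(v)-\Delta\quad\text{for all }y\in R(v).\tag{1}$$
Its preferred child is the one of lower level. That child reaches a checkpoint, so $U(v)>0$. We use the walk of Lemma 2 with these weights and guided nodes.

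*Step 3: Reaching a checkpoint.* Fix $x\in\mathcal X$ and $i<J$. We claim that the walk from $x$ visits an $i$-checkpoint with probability at least $\eta:=4^{-J}/N$.

Call a path from $x$ *on course* if it always moves to a child of minimum level and stops at its first $i$-checkpoint. At a node $v$ of such a path, let $j$ be the largest index of a checkpoint visited so far, including $v$. We maintain the invariant that $j\le i$ and $\mathrm{lev}(v)\le j+1$. It holds at $x$.

Suppose the path has not stopped at $v$, so that $j<i$. By the invariant and the definition of checkpoints, a $(j+1)$-checkpoint is reachable from $v$. It is not $v$ itself. Hence $v$ is nonterminal, and its children of minimum level have level at most $j+1$. If such a child is a checkpoint, its index is at most $j+1$. So the invariant persists.

Moreover, $v$ descends from a $j$-checkpoint, and (T3) for that checkpoint implies (1) at $v$. Thus either $v$ is guided, or both its children have the same level and both are on course.

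Let $F(v)$ be the probability that the walk from $v$ visits an $i$-checkpoint. We show by backward induction that $F(v)\ge4^{-J}/U(v)$ at every node of an on-course path.

- At an $i$-checkpoint, $F(v)=1$ and $U(v)\ge4^{-J}$.
- If both children are on course, the bound follows because $U$ does not increase along edges.
- At a guided node,
$$F(v)\ge\frac{U(v_1)}{U(v)}\cdot\frac{4^{-J}}{U(v_1)}=\frac{4^{-J}}{U(v)} .$$

Since $U(x)\le N$, the claim follows.

*Step 4: Leaving a checkpoint.* Let $w$ be an $i$-checkpoint, and let $y\in R(w)$ have class $i$. By (T2), $g_w(y)\ge e^{-28t}$.

Consider a defection at a node $v$ on a path from $w$ to $y$. Since $y\in R(v)$, condition (1) gives $i\le\mathrm{lev}(v)<i+\Delta$. Each defection strictly increases the level. Hence $n_w(y)\le\Delta$.

By (T3), each $r=4^iu_{y'}$ with $y'\in R(w)$ satisfies $1+r\le4^\Delta$. Using $r\le(1+r)\ln(1+r)$ and (T2), we obtain $U(w)/u_y\le28t\,4^\Delta$. Lemma 2 now gives
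$$p_w(y)\ge\beta:=e^{-28t}\,(28t\,4^\Delta)^{-\Delta}.$$

*Step 5: Counting.* Fix $x\in\mathcal X$ and $i<J$. Let $W$ be the set of class-$i$ targets with $p_x(y)\ge\eta\beta/N$. Suppose $|W|<t/4$. By (T1), every $i$-checkpoint then reaches a class-$i$ target outside $W$.

Apply Steps 3 and 4 at the first $i$-checkpoint that the walk visits. They show that the walk ends in a class-$i$ target outside $W$ with probability at least $\eta\beta$. But there are at most $N$ such targets, each of probability less than $\eta\beta/N$. This contradiction shows that $|W|\ge t/4$.

The classes are disjoint, so at least $tJ/4$ targets have probability at least $\eta\beta/N$. Finally, $J\le t$, $N\le4^t$ and $\Delta=O(\log t)$. Therefore $\eta\beta/N\ge2^{-C_0t}$ for an absolute constant $C_0$. $\blacksquare$
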